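# Characterization of the Functions of a Mean That Replicated Simulations Can Estimate Without Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which functions $g(\mu)$ of an expected simulation output can be estimated without bias from a random, finite number of independent replications, by one rule that works for every output distribution. If the output is only assumed to have a finite mean, lying in the open domain of $g$, such a rule exists if and only if $g$ is locally Lipschitz. If the outputs and the estimate are nonnegative, a nonzero $g$ can be estimated if and only if it is nondecreasing, left-continuous, and bounded below by a multiple of a power near zero. For finite-dimensional outputs with finite variance, we require the estimate to have finite variance too. The critical moment order of the number of replications is then exactly the order of smoothness of $g$, measured on countably many closed pieces. When this order exceeds one and run times have a finite mean, we obtain an unbiased estimator that asymptotically meets its time budget on average and obeys a central limit theorem for any number of processors. The guarantees hold for each distribution separately, and are not uniform.

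Keywords: unbiased estimation, independent replications, parallel processors, regenerative simulation, Bernoulli factory

## 1. Introduction

The easiest way to use $P$ processors in a simulation is to let each one work alone and to average the numbers that they report. Increasing $P$ removes the variance of this average but leaves its bias untouched. Glynn and Heidelberger [7] studied this method when each processor has a time budget $t$. They showed that no estimator that always stops at time $t$ is consistent for every model. They also showed that a little overtime is enough to estimate a simple mean $\mu$ without bias, under no moment assumption except that $\mu$ exists.

Many quantities of interest, however, are nonlinear functions $g(\mu)$. Some examples are:

1. The steady-state mean of a regenerative process, which is a ratio of two expectations over a cycle.
2. The expected performance of the best of several systems or, more generally, the optimal value of a stochastic program.
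3. A fractional power of a likelihood for which only noisy, nonnegative estimates are available.

For such quantities, [7] applies $g$ to a pooled estimate of $\mu$, and finds a bias of order $1/(Pt)$ under smoothness and higher moment conditions. Pooling is not always possible. In nested simulation, for example, each inner estimate concerns a different distribution, whose moments are unknown. Can the bias be removed under the same minimal assumption that suffices for a simple mean? For which functions $g$? Can the estimate be kept nonnegative, or be given a finite variance, and how long must one then be prepared to run?

A good deal is known when the outputs are coin tosses. A fixed number of tosses can only estimate polynomials (see Halmos [8]). Keane and O'Brien [12] characterized the functions $g$ for which a random number of tosses of a $\mu$-coin can produce a $g(\mu)$-coin. Nacu and Peres [17] and Holtz, Nazarov and Peres [9] related the smoothness of $g$ to the number of tosses required.

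For unbounded outputs, the available results are mainly sufficient conditions. Blanchet and Glynn [3] and Blanchet, Glynn and Pei [4] used the randomization of [14] and [18] to construct unbiased estimators with finite variance and finite expected cost. They assume that $g$ has a Hölder continuous derivative near $\mu$, that $g$ obeys a growth condition, and that the output has moments beyond the second. Estimators based on power series ([5], [16]) apply to analytic $g$ and have parameters that must be tuned to the distribution. Completion times of unbiased estimators on parallel processors are studied in [19].

Jacob and Thiery [10] considered nonnegative estimators. For nonnegative outputs, they showed that $g$ must be monotone and that power series with nonnegative coefficients can be estimated. They left open whether a larger class is possible.

The present paper gives necessary and sufficient conditions for unbounded outputs. Under a finite mean alone, the estimable functions on an open subset of a separable Banach space are exactly the locally Lipschitz ones. We also find the class sought in [10], which turns out to contain every positive power of $\mu$. In finite dimensions and under a finite variance, we dispense with the growth and higher moment conditions of [3] and [4], and we allow functions with corners, such as a maximum. We show that the resulting relation between smoothness and run length cannot be improved, except possibly at the critical exponent itself.

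Section 2 fixes the notation and recalls the tools that we need. Section 3 contains the characterizations of unbiased estimability, and Section 4 treats estimators with finite variance. Time budgets, central limit theorems and completion times are considered in Section 5. Section 6 is a summary.

## 2. Notation and Review

Replication $j$ produces an output $X_j$ and takes a time $\tau_j\in(0,\infty)$. The pairs $(X_j,\tau_j)$ are i.i.d. copies of $(X,\tau)$, and $X$ and $\tau$ may be dependent. Outputs lie in $\mathbb R^d$, except in Proposition 3.1, where they may lie in any separable Banach space. We write $|\cdot|$ for the norm and $\mu=E[X]$.

Let $g$ be a real function on a nonempty open set $D$. For $p\ge1$, let $\mathcal P_p$ be the class of laws of $(X,\tau)$ with $E|X|^p<\infty$ and $\mu\in D$.

A *procedure* observes replications one at a time, may use auxiliary random numbers, stops after $N$ replications, and reports a number $Z$. Here $N$ is a stopping time, and $Z$ is a measurable function of what has been seen when the procedure stops. The procedure may depend on $g$, but not on the law of $(X,\tau)$. Its completion time is $T=\tau_1+\dots+\tau_N$, so arithmetic and evaluations of $g$ are not charged. The procedure is *unbiased over* a class of laws if, for every law in the class,

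$$N<\infty \text{ a.s.},\qquad E|Z|<\infty,\qquad E[Z]=g(\mu). \tag{2.1}$$

Suppose that $P$ processors run independent copies of a procedure that stops a.s. By the strong law and its converse, their average converges a.s. to $g(\mu)$ as $P\to\infty$ if and only if Equation 2.1 holds. Our impossibility results use only laws with $\tau\equiv1$. For these laws, an entire experiment on finitely many communicating processors is itself a procedure, so the results apply to such experiments as well.

We will use the single term estimator of [18] (see also [14]). Suppose that $\Delta_k$ is computed from a fixed number $c_k$ of replications and that $\sum_kE|\Delta_k|<\infty$. Choose $p_k>0$ with $\sum_kp_k\le1$, and draw an index $J$ with $\Pr\{J=k\}=p_k$, independently of the replications. Report $\Delta_J/p_J$, which is taken to be zero if no index is drawn. This variable is integrable, and

$$E[\Delta_J/p_J]=\sum_kE[\Delta_k],\qquad E[(\Delta_J/p_J)^2]=\sum_kE[\Delta_k^2]/p_k. \tag{2.2}$$

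We also need truncated means. Let $V_k$ be the average of $X_j\min(1,2^{k/2}/|X_j|)$ over $2^k$ replications, and let $\nu_k=E[V_k]$. Notice that $|V_k|\le 2^{k/2}$, and that a truncated output moves outward along a ray as $k$ increases. If $E|X|<\infty$, it follows that

$$\nu_k\to\mu,\qquad \sum_k|\nu_{k+1}-\nu_k|\le E|X|,\qquad E|V_k-\nu_k|^2\le2^{-k/2}E|X|. \tag{2.3}$$

If $E|X|^p<\infty$ for some $p>1$, then in addition

$$|\nu_k-\mu|\le2^{-k(p-1)/2}E|X|^p. \tag{2.4}$$

Throughout, $C$ denotes a finite constant that may change from line to line. It may depend on $g$, on the law and on fixed exponents, but not on $k$, $n$, $t$ or $P$.

## 3. Existence of Unbiased Estimators

We begin with the case in which nothing is assumed beyond the existence of the mean. Recall that $g$ is *locally Lipschitz* if it is Lipschitz on some neighborhood of each point of $D$.

#### Proposition 3.1

Let $D$ be an open subset of a separable Banach space, and let $g:D\to\mathbb R$ be arbitrary. The following are equivalent:

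1. Some procedure is unbiased over $\mathcal P_1$.
2. The function $g$ is locally Lipschitz.
3. For every positive sequence $(\rho_n)$, some procedure is unbiased over $\mathcal P_1$, has $N$ independent of the replications, and satisfies $\Pr\{N>n\}\le\rho_n$ for all $n\ge0$.

*Proof:* Clearly (3) implies (1).

To show that (1) implies (2), take $\tau\equiv1$. For a law $F$ of $X$, define $\phi_\pm(F)=E_F[Z^\pm]$, where $Z^\pm$ are the positive and negative parts of $Z$. If $G\ge\theta F$ as measures, then the $n$-fold products satisfy $G^n\ge\theta^nF^n$. Summing over the events $\{N=n\}$ gives

$$\phi_\pm(G)\ge E_F[\theta^NZ^\pm]. \tag{3.1}$$

By monotone convergence, for each $F$ in the class and each $\eta>0$ there is an $\varepsilon(F,\eta)\in(0,1)$ such that

$$G\ge(1-\varepsilon(F,\eta))F\quad\text{implies}\quad\phi_\pm(G)\ge\phi_\pm(F)-\eta. \tag{3.2}$$

Suppose that $g$ is not Lipschitz on any neighborhood of a point $a\in D$. For $m\ge1$, choose distinct $y_m,z_m\in D$ within $2^{-m}$ of $a$ such that $|g(y_m)-g(z_m)|\ge2^m|y_m-z_m|$. Form a sequence $\mu_0,\mu_1,\dots$ in stages. Stage $m$ starts at $y_m$, makes $\lceil2^{-m}/|y_m-z_m|\rceil$ moves back and forth between $y_m$ and $z_m$, and then moves to $y_{m+1}$. The distance travelled in this stage is at most $5\cdot2^{-m}$, while $g$ varies by at least one. Thus

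$$\mu_k\to a,\qquad\sum_k|\mu_k-\mu_{k-1}|<\infty,\qquad\sum_k|g(\mu_k)-g(\mu_{k-1})|=\infty. \tag{3.3}$$

We realize each move by adding a remote atom of very small mass. Let $F_0$ be the point mass $\delta_{\mu_0}$, and define recursively

$$\varepsilon_k=2^{-k}\min_{i<k}\varepsilon(F_i,2^{-i}),\qquad x_k=\mu_{k-1}+\frac{\mu_k-\mu_{k-1}}{\varepsilon_k},\qquad F_k=(1-\varepsilon_k)F_{k-1}+\varepsilon_k\delta_{x_k}.$$

The law $F_k$ has finite support and mean $\mu_k\in D$. Put $\alpha_\pm=\phi_\pm(F_k)-\phi_\pm(F_{k-1})$. Equation 3.2 gives $\alpha_\pm\ge-2^{1-k}$, and unbiasedness gives $\alpha_+-\alpha_-=g(\mu_k)-g(\mu_{k-1})$. Since $\alpha_++\alpha_-=|\alpha_+-\alpha_-|+2\min(\alpha_+,\alpha_-)$,

$$E_{F_k}|Z|-E_{F_{k-1}}|Z|\ge|g(\mu_k)-g(\mu_{k-1})|-2^{2-k}. \tag{3.4}$$

Therefore $E_{F_k}|Z|\to\infty$.

Now set $\varepsilon_0=1$, $x_0=\mu_0$ and $\pi_k=\prod_{j>k}(1-\varepsilon_j)$, and let $F=\sum_{k\ge0}\varepsilon_k\pi_k\delta_{x_k}$. The partial sum up to $k$ equals $\pi_kF_k$, and $\pi_k\to1$, so $F$ is a probability law. It is integrable by Equation 3.3, because $\varepsilon_k|x_k|\le2^{-k}|\mu_{k-1}|+|\mu_k-\mu_{k-1}|$ for $k\ge1$. Its mean is $\lim\pi_k\mu_k=a$, so $F$ belongs to $\mathcal P_1$.

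However, $F\ge\pi_kF_k$ and $1-\pi_k\le\sum_{j>k}\varepsilon_j\le\varepsilon(F_k,2^{-k})$. By Equation 3.2, $E_F|Z|\ge E_{F_k}|Z|-2$ for every $k$. Hence $E_F|Z|=\infty$, which contradicts (1).

To show that (2) implies (3), we first approximate $\mu$ along a path of finite length. Fix a dense sequence in the space, and let $q_r(x)$ be its first term within $2^{-r}$ of $x$. Then

$$x=q_0(x)+\sum_{r\ge1}\big(q_r(x)-q_{r-1}(x)\big).$$

Each term is a Borel function with countably many values, and the norms of the terms add up to at most $|x|+4$. List all of their level sets and values in a single sequence $(A_i,v_i)$. This gives

$$x=\sum_iI(x\in A_i)v_i,\qquad\sum_iI(x\in A_i)|v_i|\le|x|+4,$$

where $I$ denotes an indicator. For a law in $\mathcal P_1$, the vectors $m_k=\sum_{i\le k}\Pr\{X\in A_i\}v_i$ therefore satisfy

$$m_k\to\mu,\qquad\sum_k|m_k-m_{k-1}|\le E|X|+4. \tag{3.5}$$

We next localize $g$. Let $D_k$ be the set of $x\in D$ such that $|g(x)|\le k$, the open ball of radius $1/k$ about $x$ lies in $D$, and $g$ is $k$-Lipschitz on that ball. Considering separately the pairs at distance less than $1/k$ and at least $1/k$, we see that $g$ is $2k^2$-Lipschitz on $D_k$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [15]. Let $h_k$ be such an extension, with $h_k=0$ if $D_k$ is empty. By (2), some ball about $\mu$ lies in $D_k$ for all large $k$. Hence $h_k(m_k)=g(m_k)$ for all large $k$.

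Let $\hat m_k$ be obtained from $m_k$ by replacing each probability by its frequency in the first $c_k$ replications. Then $E|\hat m_k-m_k|\le c_k^{-1/2}\sum_{i\le k}|v_i|$. We can thus choose an increasing sequence $(c_k)$, not depending on the law, such that

$$E|h_k(\hat m_k)-h_k(m_k)|\le2^{-k}.$$

Put $\Delta_1=h_1(\hat m_1)$ and $\Delta_k=h_k(\hat m_k)-h_{k-1}(\hat m_{k-1})$. Each $\Delta_k$ takes finitely many values, and for large $k$,

$$E|\Delta_k|\le C|m_k-m_{k-1}|+3\cdot2^{-k}.$$

By Equation 3.5, $\sum_kE|\Delta_k|<\infty$ and $\sum_kE[\Delta_k]=g(\mu)$. The single term estimator with $p_k=2^{-k}\min(1,\rho_0,\dots,\rho_{c_k})$ has all the properties in (3). $\square$

Moving a mean by means of one remote atom is the device of Bahadur and Savage [1], and it is also used in [10]. The back and forth path is familiar from the theory of functions of bounded variation [11]. The additional point here is that the costs of successive moves add up (Equation 3.4), and that a single integrable law has to pay all of them.

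Proposition 3.1 has the following consequences:

1. The steady-state mean of every positive recurrent regenerative process with an integrable cycle reward can be estimated without bias from i.i.d. cycles, by one and the same procedure. Take $g(\mu)=\mu_1/\mu_2$ on $\{\mu_2>0\}$.
2. The optimal value of a stochastic program can be estimated without bias if the decision set is a compact metric space and the random cost is continuous with an integrable supremum norm. Take $X$ to be the cost function and $g$ to be its minimum. Neither convexity nor a unique minimizer is needed.
3. On $D=\mathbb R$, no procedure is unbiased over $\mathcal P_1$ for $\mu^{1/3}$. The same is true of the everywhere differentiable function $\mu^2\sin(\mu^{-2})$, defined to be zero at zero.

In the first two cases, a summable sequence $(\rho_n)$ gives $E[T]<\infty$ whenever $E[\tau]<\infty$.

The Lipschitz condition is peculiar to the first moment. We next show that any higher moment leads to a much larger class, which contains all continuous functions.

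#### Proposition 3.2

Let $D\subset\mathbb R^d$ and $p>1$. Some procedure is unbiased over $\mathcal P_p$ if and only if $g$ is the difference of two finite, nonnegative, lower semicontinuous functions on $D$.

*Proof:* For necessity, let $\tau\equiv 1$ and let $X$ be normal with mean $\theta\in D$ and identity covariance. The functions $\theta\mapsto E_\theta[Z^\pm]$ are lower semicontinuous by Fatou's lemma, and their difference is $g$.

For sufficiency, it is enough to treat a nonnegative, lower semicontinuous $g$. The functions

$$h_k(y)=\inf_{z\in D}\{g(z)+k|y-z|\} \tag{3.6}$$

are $k$-Lipschitz on $\mathbb R^d$ and increase to $g$ on $D$. By Equations 2.3 and 2.4, $\sum_kE|h_k(V_k)-h_k(\mu)|<\infty$. Put $\Delta_1=h_1(V_1)$ and $\Delta_k=h_k(V_k)-h_{k-1}(V_{k-1})$. Then $\sum_kE|\Delta_k|<\infty$ and $\sum_kE[\Delta_k]=g(\mu)$, so Equation 2.2 applies. $\square$

We now turn to the question of Jacob and Thiery [10]. Let $\mathcal P_+$ be the class of laws with real outputs $X\ge0$ and $E[X]<\infty$. The necessity of the first condition below is due to them.

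#### Proposition 3.3

Let $g:[0,\infty)\to[0,\infty)$ be not identically zero. Some procedure with $Z\ge0$ is unbiased over $\mathcal P_+$ if and only if:

1. $g$ is nondecreasing,
2. $g$ is left-continuous on $(0,\infty)$, and
3. $g(\mu)\ge c\mu^r$ on $[0,1]$, for some $c>0$ and some integer $r\ge1$.

*Proof:* For necessity, apply Equation 3.1 with $F=\delta_a$. If $b>a$, the law $(1-\varepsilon)\delta_a+\varepsilon\delta_{a+(b-a)/\varepsilon}$ has mean $b$. Letting $\varepsilon\to0$ gives $g(b)\ge g(a)$, which is (1). The law $\theta\delta_a+(1-\theta)\delta_0$ gives

$$g(\theta a)\ge E_{\delta_a}[\theta^NZ],\qquad0<\theta\le1.$$

Letting $\theta\to1$ and using (1) proves (2). For (3), choose $a\ge1$ with $g(a)>0$. The right hand side is at least $\theta^rE_{\delta_a}[ZI(N\le r)]$, and this last expectation is positive for large $r$.

For sufficiency, if $g(0)>0$, we first replace $(c,r)$ by $(g(0),0)$, with the convention $0^0=1$. Let $\lambda=E[\min(X,1)]$ and $m_k=E[\min(X,k)]$. Since $\lambda\le\min(\mu,1)$, we have $g(\mu)\ge c\lambda^r$.

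Define $h_k$ by Equation 3.6, with the infimum taken over $z\ge0$. By (1) and (2), $g$ is lower semicontinuous, so $h_k\uparrow g$. Each $h_k$ is continuous and nondecreasing on $[0,\infty)$, and $m_k\uparrow\mu$. It follows that $h_k(m_k)\uparrow g(\mu)$. Set $\psi_0=0$ and

$$\psi_k=\max\Big(c,\ \frac{h_k(m_k)}{\lambda^r+1/k}\Big)-c2^{-k}.$$

Then $\psi_k-\psi_{k-1}\ge c2^{-k}$, and

$$g(\mu)=\sum_{k\ge1}\lambda^r(\psi_k-\psi_{k-1}). \tag{3.7}$$

Indeed, $\psi_k\to g(\mu)/\lambda^r$ if $\lambda^r>0$, and otherwise both sides are zero.

We can write $\psi_k-\psi_{k-1}=f_k(\lambda,m_{k-1}/k,m_k/k)$, where $f_k$ is continuous on $[0,1]^3$ and does not depend on the law. Replacing $f_k$ by $\max(f_k,c2^{-k})$, we may assume that it is strictly positive. A coin with any one of these three success probabilities can be made from one replication and one random number.

We finish with the subtraction argument of [12]. Let $f$ be continuous and strictly positive on the cube. Let $B_nf$ be the expected value of $f$ at the three success frequencies, when each coin is tossed $n$ times independently. The Bernstein polynomials $B_nf$ converge uniformly to $f$, so $f/2\le B_nf\le3f/2$ for some $n$. The remainder $f-B_nf/2$ is then continuous, strictly positive and at most $3f/4$. Repeating this step expresses $f$ as a sum of expectations of nonnegative statistics, each based on a fixed number of tosses.

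Do this for every $f_k$, and multiply each statistic by the indicator that $r$ further $\lambda$-coins all succeed. Equation 3.7 becomes $g(\mu)=\sum_iE[\Delta_i]$ with $\Delta_i\ge0$, and the single term estimator is nonnegative and unbiased. $\square$

Thus $\mu^\beta$ for every $\beta>0$, $\ln(1+\mu)$ and $\min(\mu,1)$ have nonnegative unbiased estimators, while $e^{-1/\mu}$ and $\max(\mu-1,0)$ do not. Note that the results of this section concern existence. They make no claim about variance, to which we turn next.

## 4. Estimators with Finite Variance

From now on $D\subset\mathbb R^d$. For $s>0$, let $\ell$ be the largest integer strictly less than $s$. Let $\mathcal C^s$ be the set of functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,\ell$ are bounded, and whose derivatives of order $\ell$ are Hölder continuous with exponent $s-\ell$. We write $\nabla^j$ for the derivative of order $j$.

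We call $g$ *piecewise* $\mathcal C^s$ if $D$ is a union of closed sets $K_1,K_2,\dots$ and $g$ agrees on each $K_m$ with some $g_m\in\mathcal C^s$. This condition places no restriction on the growth of $g$. Ratios, maxima of coordinates and indicators of half-spaces are piecewise $\mathcal C^s$ for every $s$.

Our estimator uses a truncated mean to choose a piece and a point of expansion. Untruncated outputs enter only through products of independent factors, which is why two moments suffice. Expanding about a pilot estimate is a standard way of reducing bias (see, e.g., [13]), and the choice of the piece follows the idea in [6].

Let $M_k$ be the least $m\le k$ such that $V_k$ is within $2^{-k/4}$ of $K_m$. Let $Q_k$ be the Taylor polynomial of degree $\ell$ of $g_{M_k}$ about $V_k$. We set $Q_k=0$ instead if $M_k$ does not exist, or if one of the partial derivatives used, including that of order zero, exceeds $2^k$ in absolute value.

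A polynomial $R$ of degree at most $\ell$ has a unique polar form $R[y_1,\dots,y_\ell]$ that is symmetric, affine in each argument, and equal to $R(y)$ when all arguments equal $y$. For any point $a$,

$$R[y_1,\dots,y_\ell]=\sum_{S\subset\{1,\dots,\ell\}}\frac{(\ell-|S|)!}{\ell!}\,\nabla^{|S|}R(a)\,(y_i-a:\ i\in S). \tag{4.1}$$

For $\ell=0$, the polar form is just the constant $R$. The procedure evaluates Equation 4.1 with $a=0$, whereas the analysis will use $a=\mu$.

For $k\ge2$, define

$$\Delta_k=(Q_k-Q_{k-1})[Y_{k1},\dots,Y_{k\ell}],$$

where each $Y_{ki}$ is an ordinary average of $2^k$ outputs. Given a nominal sample size $n\ge1$, put $p_k=nk^22^{-ks}$, and let $k(n)$ be the least $k\ge1$ with $\sum_{j>k}p_j\le1$. Draw $J$ with $\Pr\{J=k\}=p_k$ for $k>k(n)$, and report

$$Z(n)=Q_{k(n)}[Y_1,\dots,Y_\ell]+\Delta_J/p_J. \tag{4.2}$$

Here each $Y_i$ is an average of $\lceil n/\ell\rceil$ outputs. All averages, truncated or not, use separate replications. Let $N(n)$ be the total number of replications used and, when $\ell\ge1$, let $\bar Y$ be the average of $Y_1,\dots,Y_\ell$.

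#### Proposition 4.1

Let $g$ be piecewise $\mathcal C^s$. For each law in $\mathcal P_2$, with $m$ denoting the least index such that $\mu\in K_m$:

1. $E[Z(n)]=g(\mu)$ and $E[Z(n)^2]<\infty$ for every $n$.
2. $N(n)$ is independent of the replications, and $E[((N(n)-n)^+)^\gamma]\le Cn$ for every $0<\gamma<s$.
3. If $s>1$, then $n\,E[(Z(n)-g(\mu)-\nabla g_m(\mu)(\bar Y-\mu))^2]\to0$ as $n\to\infty$.

In addition:

4. If $s$ is an integer and $g$ has locally Lipschitz derivatives of order $s-1$ on $D$, then the pieces can be chosen so that each $g_i$ equals $g$ near $K_i$ and $Z(n)$ is also unbiased over $\mathcal P_1$.

*Proof:* The truncated outputs in $V_k$ are bounded by $2^{k/2}$ and have second moment at most $E|X|^2$. Bernstein's inequality, applied to each coordinate, and Equation 2.4 give

$$\Pr\{2^{k/2}|V_k-\mu|>y\}\le Ce^{-y/C},\qquad y>0. \tag{4.3}$$

The point $\mu$ is at a positive distance from $K_1,\dots,K_{m-1}$. Therefore, for large $k$ and on the event $\{|V_k-\mu|\le2^{-k/4}\}$, we have $M_k=m$, and $Q_k$ is the Taylor polynomial of $g_m$. On this event, Taylor's theorem yields

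$$|\nabla^jQ_k(\mu)-\nabla^jg_m(\mu)|\le C|V_k-\mu|^{s-j},\qquad0\le j\le\ell.$$

In all cases the left hand side is at most $C2^{k(\ell+1)}$. By Equation 4.3, the event fails with probability at most $C\exp(-2^{k/4}/C)$. Hence, for all $k$,

$$E|\nabla^jQ_k(\mu)-\nabla^jg_m(\mu)|^2\le C2^{-k(s-j)},\qquad0\le j\le\ell. \tag{4.4}$$

Now take $a=\mu$ in Equation 4.1, and substitute independent averages of $b$ outputs each. A term with $|S|=j\ge1$ has mean zero, and its second moment is at most $C|\nabla^jR(\mu)|^2b^{-j}$. Conditioning on $Q_k$ and $Q_{k-1}$ and using Equation 4.4, we obtain

$$E[\Delta_k]=E[Q_k(\mu)]-E[Q_{k-1}(\mu)],\qquad E[\Delta_k^2]\le C2^{-ks}.$$

Similarly, the first term of $Z(n)$ has mean $E[Q_{k(n)}(\mu)]$ and a finite second moment. Since $E[Q_k(\mu)]\to g_m(\mu)=g(\mu)$, Equation 2.2 shows that $Z(n)$ is unbiased. It also gives

$$E[(\Delta_J/p_J)^2]\le\frac Cn\sum_{k>k(n)}k^{-2}. \tag{4.5}$$

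This proves part (1).

For part (2), observe that $N(n)$ is determined by $J$, and that

$$N(n)-n\le\ell+2^{k(n)}+(\ell+2)2^J,$$

where the last term is absent if no index is drawn. We have $\sum_kp_k2^{k\gamma}\le Cn$. Moreover, if $k(n)>1$, then its minimality gives $1<\sum_{j\ge k(n)}p_j\le Cn2^{-k(n)\gamma}$. The bound follows.

For part (3), note that $k(n)\to\infty$, so the right hand side of Equation 4.5 is $o(1/n)$. Expand the first term of $Z(n)$ by Equation 4.1. The term with $S$ empty differs from $g(\mu)$ by a mean square of at most $C2^{-k(n)s}$. This is at most $C/(nk(n)^2)$, because $p_{k(n)+1}\le1$.

The terms with $|S|=1$ add up to $\nabla Q_{k(n)}(\mu)(\bar Y-\mu)$. Replacing the gradient by $\nabla g_m(\mu)$ changes this by a mean square of at most $C2^{-k(n)(s-1)}/n=o(1/n)$. The remaining terms have mean square $O(n^{-2})$.

For part (4), take compact sets $K_i\subset D$ whose interiors cover $D$. Let $g_i$ be $g$ times a smooth function that equals one near $K_i$ and has compact support in $D$. Fix a law in $\mathcal P_1$, and let $\mu$ be interior to $K_{i_0}$. Choose $\eta>0$ so that the closed ball of radius $3\eta$ about $\mu$ lies in $K_{i_0}$ and, for each $i\le i_0$, either the ball misses $K_i$ or $g_i=g$ on the ball.

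For large $k$ and on the event $\{|V_k-\nu_k|\le\eta\}$, $Q_k$ is then the Taylor polynomial of $g$ about $V_k$. The truncated outputs have second moment at most $2^{k/2}E|X|$. By Bernstein's inequality, the event therefore fails with probability at most $C\exp(-2^{k/2}/C)$.

Let $R_v$ be the Taylor polynomial of $g$ about $v$, and let $\|\cdot\|$ be any norm on the polynomials of degree at most $\ell$. The map $v\mapsto R_v$ is Lipschitz on the ball, and $\|Q_k\|\le C2^{k(\ell+1)}$ always. Equation 2.3 now gives $E\|Q_k-R_{\nu_k}\|\le C2^{-k/4}$ for large $k$. Hence $E[Q_k(\mu)]\to g(\mu)$ and $\sum_kE\|Q_k-Q_{k-1}\|<\infty$. The polar form is affine in each of its independent arguments, so $E|\Delta_k|\le CE\|Q_k-Q_{k-1}\|$. Unbiasedness follows as in part (1). $\square$

In particular, for a regenerative ratio a single estimator is unbiased whenever the cycle means exist, and has a finite variance whenever the cycle variances exist.

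We next show that piecewise smoothness is also necessary, even if the output is known to be normal.

#### Proposition 4.2

Let $\gamma>0$. Suppose that a procedure satisfies $E[Z]=g(\theta)$, $E[Z^2]<\infty$ and $E[N^\gamma]<\infty$ whenever $\tau\equiv1$ and $X$ is normal with mean $\theta\in D$ and identity covariance. Then $g$ is piecewise $\mathcal C^s$ for every $0<s<\gamma$.

*Proof:* The classes $\mathcal C^s$ decrease with $s$, so we may assume that $s$ is not an integer. By Fatou's lemma, $H(\theta)=E_\theta[Z^2+N^\gamma]$ is lower semicontinuous on $D$. Thus the sets

$$K_m=\{\theta\in D:\ |\theta|\le m,\ \operatorname{dist}(\theta,D^c)\ge1/m,\ H(\theta)\le m\}$$

are compact and cover $D$. Fix $m$. Let $A_0=\{N\le1\}$ and $A_k=\{4^{k-1}<N\le4^k\}$, and put $u_k(\theta)=E_\theta[ZI(A_k)]$ wherever this expectation exists. On $K_m$, we have $g=\sum_ku_k$ and $\Pr_\theta(A_k)\le C4^{-k\gamma}$.

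The variable $ZI(A_k)$ depends only on the first $4^k$ outputs and on the auxiliary random numbers. For $\theta\in K_m$ and $h\in\mathbb C^d$ with $|h|\le2^{1-k}$, define

$$\Lambda(h)=\exp\Big(h\cdot\sum_{j\le4^k}(X_j-\theta)-\tfrac12\,4^k\,h\cdot h\Big),$$

where the dot product is bilinear. Under $\theta$, every absolute moment of $\Lambda(h)$ is bounded uniformly in $k$, $\theta$ and $h$. Choose $r$ with $1/2+s/(2\gamma)+1/r=1$. By Hölder's inequality,

$$E_\theta|ZI(A_k)\Lambda(h)|\le E_\theta[Z^2]^{1/2}\,{\Pr}_\theta(A_k)^{s/(2\gamma)}\,\big(E_\theta|\Lambda(h)|^r\big)^{1/r}\le C2^{-ks}.$$

The function $h\mapsto E_\theta[ZI(A_k)\Lambda(h)]$ is holomorphic, and for real $h$ it equals $u_k(\theta+h)$. Cauchy's estimates therefore give $|\nabla^ju_k|\le C2^{-k(s-j)}$ for $j\le\ell+1$, at all points within $2^{-k}$ of $K_m$.

By smoothing the indicator of a neighborhood of $K_m$, choose $\chi_k$ equal to one on $K_m$, supported within $2^{-k-1}$ of $K_m$, and satisfying $|\nabla^j\chi_k|\le C2^{kj}$. Then

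$$|\nabla^j(\chi_ku_k)|\le C2^{-k(s-j)}\quad\text{on }\mathbb R^d,\qquad j\le\ell+1.$$

The series $g_m=\sum_k\chi_ku_k$ converges uniformly together with its first $\ell$ derivatives, and it equals $g$ on $K_m$. Finally, since $0<s-\ell<1$,

$$|\nabla^\ell g_m(x)-\nabla^\ell g_m(y)|\le C\sum_k2^{-k(s-\ell)}\min(1,2^k|x-y|)\le C|x-y|^{s-\ell}.$$

Thus $g_m\in\mathcal C^s$. $\square$

Define $s(g)$ to be the supremum of the $s$ for which $g$ is piecewise $\mathcal C^s$, with $s(g)=0$ if there is none. By Propositions 4.1 and 4.2, $s(g)$ is also the supremum of the $\gamma$ for which some procedure is unbiased and has $E[Z^2+N^\gamma]<\infty$ throughout $\mathcal P_2$.

## 5. Time Budgets and Completion Times

We now return to the setting of [7], in which each processor is given a time budget $t\ge1$ as a guideline. A processor first runs $b=\lceil\sqrt t\,\rceil$ replications. Let $\hat\tau$ be their average run time plus $1/b$, and let $n_t=\lceil t/\hat\tau\rceil$. The processor then reports $Z_t=Z(n_t)$, computed from new replications.

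Let $T_t$ be its total completion time, and let $\bar Z(P,t)$ be the average of the reports of $P$ independent processors. With $m$ as in Proposition 4.1 and $\Gamma$ the covariance matrix of $X$, define

$$v=\nabla g_m(\mu)\,\Gamma\,\nabla g_m(\mu)^{\mathsf T},\qquad\sigma_1^2=E[\tau]\,v.$$

When $g_m=g$ near $\mu$, $\sigma_1^2$ is the variance constant of the biased estimators in Proposition 4.1 of [7].

#### Proposition 5.1

Let $g$ be piecewise $\mathcal C^s$ with $s>1$. For each law in $\mathcal P_2$ with $E[\tau]<\infty$:

1. $\bar Z(P,t)$ is unbiased and has a finite variance for all $P$ and $t$.
2. $E[T_t]/t\to1$ and $t\operatorname{Var}[Z_t]\to\sigma_1^2$ as $t\to\infty$.
3. For any choice of $P=P(t)$, $\sqrt{Pt}\,(\bar Z(P,t)-g(\mu))$ converges in distribution, as $t\to\infty$, to a normal variable with mean zero and variance $\sigma_1^2$.
4. If $E[\tau^\gamma]<\infty$ for some $1<\gamma<s$, and $P=O(t^{\gamma-1})$, then the largest of the $P$ completion times, divided by $t$, converges to one in probability as $t\to\infty$.

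*Proof:* Part (1) follows by conditioning on $n_t$, which is at most $tb+1$.

For part (2), Proposition 4.1 shows that $n\operatorname{Var}[Z(n)]$ is bounded and tends to $v$. Also $t/n_t\to E[\tau]$ in probability, and $t/n_t$ is uniformly integrable because it is at most $\hat\tau$. Conditioning on $n_t$ gives the limit of the variance.

Since $\tau$ is positive, Chernoff's bound shows that $\Pr\{\hat\tau<E[\tau]-\eta\}$ is exponentially small in $b$ for each $\eta>0$. As $1/\hat\tau\le b$, it follows that $E[n_t]/t\to1/E[\tau]$. Part (2) of Proposition 4.1, with an exponent between one and $s$, gives $0\le E[N(n_t)-n_t]=o(t)$. Wald's equation now yields $E[T_t]/t\to1$.

For part (3), Proposition 4.1 and conditioning on $n_t$ show that $\sqrt t\,(Z_t-g(\mu))$ has the stated normal limit. Its second moment converges as well. It can therefore be coupled with a variable having exactly this normal law, so that the mean square difference tends to zero. Use independent copies of this coupling on the $P$ processors. The differences have mean zero by part (1). Hence their sum divided by $\sqrt P$ has the same mean square as a single difference, whatever the value of $P$.

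For part (4), fix $\eta>0$ and $\gamma<\gamma'<s$. By Proposition 4.1 and Markov's inequality,

$$\Pr\{N(n_t)-n_t>\eta t\}=O(t^{1-\gamma'}).$$

Together with the Chernoff bound, this shows that a processor uses at most $t/E[\tau]+3\eta t$ replications, except with probability $o(t^{1-\gamma})$. If $E[\tau^\gamma]<\infty$, then by [2],

$$\Pr\{\tau_1+\dots+\tau_n>(1+\eta)nE[\tau]\}=o(n^{1-\gamma}).$$

Hence $T_t\le(1+\eta)(1+3\eta E[\tau])t$, except with probability $o(t^{1-\gamma})$. A union bound over the processors gives the upper bound. The lower bound follows from the law of large numbers on one processor. $\square$

Notice that, for smooth $g$, the bias has been removed at no first order cost in variance or in expected computing time. We conclude with the growth of the completion time when the procedure is held fixed and only $P$ increases.

#### Proposition 5.2

Let $\tau\equiv1$, and let $M(P)$ be the largest completion time among $P$ independent copies of a procedure.

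1. If $0<\gamma<s(g)$, there is a procedure that is unbiased with finite variance over $\mathcal P_2$ and satisfies $M(P)/P^{1/\gamma}\to0$ a.s.
2. If $\gamma>s(g)$, then for every procedure that is unbiased with finite variance over $\mathcal P_2$, there is a normal output law under which $\limsup_PM(P)/P^{1/\gamma}=\infty$ a.s.

*Proof:* For any $c>0$, the series $\sum_P\Pr\{N>cP^{1/\gamma}\}$ converges if and only if $E[N^\gamma]<\infty$. By the Borel-Cantelli lemmas, the first behavior occurs when this moment is finite and the second when it is infinite. Proposition 4.1 then gives part (1), and Proposition 4.2 gives part (2). $\square$

## 6. Summary

We have characterized the functions of a mean that can be estimated without bias from independent replications with an unknown, unbounded output distribution. Under a finite mean alone, they are the locally Lipschitz functions. In finite dimensions and under any higher moment, they are the differences of nonnegative lower semicontinuous functions. For nonnegative outputs and estimates, the nonzero ones are the nondecreasing, left-continuous functions with a power lower bound at zero.

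When both the output and the estimate must have finite variance, the piecewise smoothness $s(g)$ is the critical moment order of the number of replications. For unit run times, $1/s(g)$ is correspondingly the best exponent for the growth of the completion time over independent, identical processors. For smooth functions such as regenerative ratios, the unbiased estimator has the same asymptotic variance as the biased estimators of [7], and it needs only two moments of the output and one of the run time.

Two limitations should be kept in mind. First, we have not determined what happens at $\gamma=s(g)$. In particular, for functions with $s(g)=1$ we do not decide whether a finite variance and a finite expected run length can be had together. Second, the constants depend on the distribution, and they can be large when $\mu$ is close to the boundary between two pieces.
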